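# Lower Bounds for Filtering the Global Cardinality Constraint with Costs by Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global cardinality constraint with costs (costgcc) combines a global cardinality constraint (gcc) with a bound on a sum. Régin showed that filtering these two parts separately loses pruning, and gave a dedicated algorithm. We ask whether the loss can be repaired by a larger network of gccs, sums and tables with auxiliary variables. For $n$ variables and costs in $[0,\gamma]$, inconsistency can be detected with one gcc of arity $O(n^2\gamma)$. We prove that this linear dependence on $\gamma$ is necessary. For large $n$ and $n\le\gamma\le 2^{n^{1/64}}$, there is an explicit costgcc for which every such network that detects inconsistency has a gcc of arity greater than $\gamma/n$ or has size greater than $2^{n^{1/64}}$, even under singleton arc consistency. We also prove that if ordinary propagation on the network has to achieve arc consistency, then size $2^{n^{1/3-o(1)}}$ is required already for costs in $\{0,1\}$, whatever the arities. The gccs have constant bounds, and no complexity assumption is used.

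**Keywords:** Global constraint, cardinality constraints with costs, arc consistency, decomposition, monotone circuit, lower bound

## 1. Introduction

A global constraint can be handled by a dedicated filtering algorithm, or it can be decomposed into constraints for which such algorithms already exist. A dedicated algorithm is most clearly justified when no decomposition of reasonable size prunes as much.

Régin [15] gave an arc consistency algorithm for the costgcc, based on a minimum cost flow and on shortest paths. His motivation was the weakness of the obvious decomposition into one gcc and one sum. For instance, take three variables that must receive distinct values among $a,b,c$, of costs $0,1,1$, with a total cost of at most 1. Both constraints are arc consistent, yet every solution of the gcc costs 2.

Such an example only rules out one decomposition. One could add auxiliary variables, post a gcc for each cost threshold, or split the costs into digits linked by carries. In this paper we determine, up to polynomial factors in $n$, how large the gccs in any such network must be to detect inconsistency. For $n\le\gamma\le2^{n^{1/64}}$ and networks of size at most $2^{n^{1/64}}$, an arity of $\gamma/n$ is not enough (Theorem 1). An arity of $O(n^2\gamma)$ is enough, with size $\gamma$ times a polynomial (Proposition 1). For full arc consistency under ordinary propagation, even costs in $\{0,1\}$ admit no polynomial decomposition (Theorem 2).

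Bessiere, Katsirelos, Narodytska and Walsh [2] related decompositions to monotone circuits, and proved that alldiff has no polynomial decomposition into clauses that preserves its filtering. The underlying bound for matching, due to Razborov [13], was made exponential by Cavalar, Göös, Riazanov, Sofronova and Sokolov [3]. That argument does not cover networks in which gccs are available. Sheshadri [17] recently proved exponential bounds for monotone circuits whose gates are linear programs, for clique and for a function defined by parity equations. Such gates can test a gcc. However, a single one can also test a costgcc, so that model cannot separate the two. To our knowledge, Theorem 1 gives the first separation of weighted from unweighted bipartite matching under monotone reductions.

The proof follows Razborov's approximation method, with matchings set against vertex colourings as in [13, 3]. Errors are removed gate by gate as in [5], and gates are analysed with signed weights as in [17]. Locally nonnegative signed measures and the partition of rectangles into spread pieces come from work on extended formulations [4, 7, 12]. Evaluating counting formulas at fractional points is an idea of Grigoriev [8], and coefficient size in Sherali–Adams proofs was studied in [6]. What is new is a family of assignment problems that looks consistent, up to an error of order $1/\gamma$, to local tests, together with an analysis of rectangles that preserves this error.

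First, we define decompositions and recall the tools we need. Then we study the consistency of a costgcc, and afterwards its arc consistency. We end with some consequences and limitations.

## 2. CSP

Each variable $x$ has a finite initial domain $D_0(x)$ and a current domain $D(x)\subseteq D_0(x)$. A constraint is **consistent** if it has a solution in the current domains. A value is consistent with it if some such solution uses that value. **Propagation** removes values that are inconsistent with some constraint until none is left, and **fails** if a domain becomes empty. Propagation **with probing**, or singleton arc consistency, also repeatedly removes every value whose assignment makes propagation fail.

A **gcc** requires each value $a$ to be taken between $l_a$ and $u_a$ times, for constants $l_a\le u_a$. A **sum** requires $\sum_x cost(x,\tau(x))\le H$ of an assignment $\tau$, for arbitrary integer costs. A **costgcc** imposes both on the same variables. A **table** lists its allowed tuples. Clauses and linear inequalities are sums, and alldiff is a gcc.

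**Definition 1** *A **decomposition** of a constraint $C$ is a network of gccs, sums and tables, on the variables of $C$ and on auxiliary variables, whose solutions project exactly onto those of $C$. Its **size** is the sum of the initial domain sizes, over all variables and all their occurrences in constraints, plus the lengths of the tables.*

The coefficients of the sums are not charged. Auxiliary variables always start from their initial domains.

**Definition 2** *A decomposition **checks** $C$ (with probing) if propagation (with probing) fails whenever $C$ is inconsistent. It **achieves arc consistency** if, whenever $C$ is consistent, propagation removes all the values that are inconsistent with $C$.*

We use the following form of Hoffman's circulation theorem [16], applied to the value network of [14].

**Property 1** *For a gcc on $p$ variables and a set $U$ of values, let $cap(U)=\min(\sum_{a\in U}u_a,\ p-\sum_{a\notin U}l_a)$. The gcc is inconsistent iff, for some $U$, more than $cap(U)$ variables have their domain contained in $U$.*

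## 3. Circuits and permutations

### 3.1. Circuits

Current domains are described by the bits $[a\in D(x)]$. A **gcc gate** is specified by a gcc. It has one input wire for each pair $(x,a)$, and outputs 1 iff the gcc is consistent on the domains that the wires describe. Its **arity** is its number of variables. OR is a gcc gate of arity 1, and binary AND is one of arity 2. Circuits have no negations, may use constants, and are measured by their number of wires.

**Lemma 1** *Suppose that a decomposition of size $s$ checks $C$ with probing, and that its gccs have arity at most $p$, where $p\ge2$. Then the consistency of $C$ is computed by a circuit of size $s^{O(1)}$ made of gcc gates of arity at most $p$.*

**proof:** We unroll propagation as in [2]. The consistency of a gcc is one gate, and that of a table is an OR of ANDs. For a sum, let $c_1<\dots<c_r$ be the costs of a variable $x$. If $D(x)$ is nonempty, its least cost is
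$$c_r-\sum_{j<r}(c_{j+1}-c_j)\,[D(x)\text{ has a value of cost at most }c_j].$$
So the test is a threshold function of ORs with nonnegative weights, together with nonemptiness tests. Every such threshold function has an AND/OR circuit of size polynomial in its number of inputs, whatever the weights [1].

A value $(x,a)$ is tested by setting the other bits of $x$ to 0. Propagation takes at most $s$ rounds of these tests. Probing takes at most $s$ rounds, each with at most $s$ copies of the propagation circuit. Finally we test that no domain is empty. If $C$ is consistent, a solution of the network survives all these steps. ⊙

### 3.2. Functions of permutations

Norms and inner products are taken under the uniform probability measure. Let $Y$ be the set of all rearrangements of a word of length $N$. A function on $Y$, or on the symmetric group $S_N$, has **degree** at most $j$ if it is a sum of functions that each depend on at most $j$ coordinates. Let $g^{\le j}$ be the orthogonal projection of $g$ on these functions, and let $g^{=j}=g^{\le j}-g^{\le j-1}$ be its part of **level** $j$. Level $j$ consists of the irreducible representations indexed by the partitions $\lambda$ with $\lambda_1=N-j$ [11, Lemma 2.1].

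For a set $I$ of coordinates, $\Pi_I$ denotes conditional expectation given these coordinates. It is the average over the pointwise stabilizer of $I$, so it commutes with the projections on levels.

**Property 2** *Let $f,g$ be functions of level $j$ on $Y$, with $1\le j\le N/2$.*

*(a) $\|f\|^2\le\sum_{|I|=j}\|\Pi_If\|^2$.*

*(b) The function $\alpha\mapsto E_z\,f(z)g(z\circ\alpha^{-1})$ has level $j$ on $S_N$, and its squared norm is at most $(j/(N-j))^j\|f\|^2\|g\|^2$.*

**proof:** Let $\bar\lambda$ be $\lambda$ without its first row. Counting standard tableaux gives $\binom{N-j}{j}\le\dim\lambda\le\binom Nj\dim\bar\lambda$. The operator $\sum_I\Pi_I$ is central. By the branching rule, each $\Pi_I$ has rank $\dim\bar\lambda$ on the representation $\lambda$. So the sum acts there as the scalar $\binom Nj\dim\bar\lambda/\dim\lambda\ge1$, which gives (a).

By Schur orthogonality, the contributions of different $\lambda$ to the function in (b) are orthogonal, and each has squared norm at most $\|f_\lambda\|^2\|g_\lambda\|^2/\dim\lambda$. ⊙

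A set $A\subseteq S_N$ is **$R$-spread** if, for every $j$, fixing the images of $j$ points multiplies its density by at most $R^j$.

**Property 3** (Keevash and Lifshitz) *There is a constant $c_0$ such that, if $A$ is $R$-spread with density $d_A\ge e^{-L}$ and $R,L\ge1$, then $\|1_A^{=j}\|\le d_A(c_0R\sqrt L)^j$ for $1\le j\le10^{-5}N$.*

For $j\le\frac18\log(1/d_A)$ this follows from Theorem 1.8 of [11], with $r^2=R$. For larger $j$ it follows from $\|1_A\|^2=d_A\le d_A^2e^{8j}$.

## 4. Consistency for a costgcc

### 4.1. An upper bound

The upper bound is a consequence of the unfolding theorem of Kao, Lam, Sung and Ting [9]. In a bipartite graph with positive integer weights, replace each node $v$ by copies $v^1,v^2,\dots$, and each edge $uv$ of weight $\omega$ by the edges $u^iv^{\omega+1-i}$, $1\le i\le\omega$. The theorem says that the maximum size of a matching in the new graph equals the maximum weight of a matching in the old one.

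**Proposition 1** *A costgcc with $n$ variables, $d$ values and costs in $[0,\gamma]$ is checked by a decomposition of size $(\gamma+1)(nd)^{O(1)}$, made of binary tables and of one gcc of arity $2n(n\gamma+1)$.*

**proof:** We may assume that $u_a\le n$, that $0\le H\le n\gamma$, and that the constraint has a solution in the initial domains. Let $M=n\gamma+1$. Make $u_a$ copies of each value $a$, of which $l_a$ are called mandatory. Join $x$ to the copies of each $a\in D(x)$ with weight $M-cost(x,a)$, plus $M$ if the copy is mandatory. A matching has weight at least $\Theta=M(n+\sum_al_a)-H$ iff it covers all variables and all mandatory copies and costs at most $H$.

Unfold this graph for the initial domains. Each $x^i$, $i\le2M$, becomes a variable whose values are its neighbours and an extra value $\bot$. The gcc allows each neighbour at most once and $\bot$ at most $2Mn-\Theta$ times. A table on $(x,x^i)$ allows a value derived from $a$ only if $x=a$. Once the tables are propagated, the gcc is consistent iff the costgcc is. ⊙

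Our main result is that the factor $\gamma$ cannot be avoided.

**Theorem 1** *Let $n$ be large enough and $n\le\gamma\le2^{n^{1/64}}$. There is a costgcc with at most $n$ variables and $n$ values, bounds $[0,1]$ on every value, and costs in $[0,\gamma]$, with the following property. Every decomposition that checks it, even with probing, has a gcc of arity greater than $\gamma/n$ or has size greater than $2^{n^{1/64}}$.*

### 4.2. The hard constraint

Let $t$ be a large integer and $\gamma=2^k$, with $k\le t$ and $\gamma\ge40t^3$. All inequalities below are meant for $t$ large enough. Put $\Delta=t^3$.

The **colours** are $0$ and $\pm2^b$ for $0\le b\le k$. Their number is $q=2k+3\le3t$. The **labels** are $0$ and $2^b$ for $1\le b\le k$. A **type** $(\ell;a,b)$ consists of a label and two colours. It is **tight** if $\ell=a+b$, and **violated** otherwise.

A **slot** is an ordered pair of positions with a fixed label. A colouring of its two positions gives it a type. We create disjoint coloured slots as follows:

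- $t^9$ slots for each tight type with a nonzero label;
- $\lceil t^{60}/q\rceil$ slots for each of the $q$ types $(0;a,-a)$.

Let $\nu^0$ be this histogram of types, $\ell_i$ the label of slot $i$, and $[N]$ the set of positions. Then $2t^{60}\le N\le3t^{60}$.

Now recolour one position from 0 to 1, and let $Y$ be the set of all rearrangements of the resulting colouring of $[N]$. Every $y\in Y$ satisfies
$$\sum_v y_v=\sum_i\ell_i+1.\tag{1}$$
Each colour occurs at least $N/(2q)$ times, even after $\Delta$ positions are deleted. Write $(h)_j=h(h-1)\cdots(h-j+1)$. Since $(h)_j\ge(h/e)^j$ for integers $h\ge j$, we have, before or after such a deletion:
$$\text{every possible colouring of $j$ given positions has probability at least }(6q)^{-j}.\tag{2}$$

**Definition 3** *The costgcc $C_{t,k}$ has the values $(v,\ell)$, for $v\in[N]$ and $\ell$ a label, each with bounds $[0,1]$. For each $u\in[N]$, a variable $x_u$ may take any value, and $cost(x_u,(v,\ell))=\ell$. For each $v\in[N]$, $k$ further variables may take the $k+1$ values $(v,\cdot)$ at cost 0. The bound is $H=2\sum_i\ell_i$.*

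There are $N(k+1)$ variables and as many values. The further variables will always keep their initial domains. They force the first components of the $x_u$ to form a permutation. We consider two families of domains for the $x_u$.

- Let $\alpha\in S_N$. If $\alpha$ maps slot $i$ to $(u,v)$, set $D(x_u)=\{(v,\ell_i)\}$ and $D(x_v)=\{(u,\ell_i)\}$. The constraint is consistent, with cost $H$.
- Let $y\in Y$. Set $D(x_u)=\{(v,\ell):\ell=y_u+y_v\}$. By (1), every solution of the underlying gcc costs $H+2$, so the constraint is inconsistent.

We write $g(\alpha)$ and $g(y)$ for the output of a gate $g$ on these domains. A pair $(\alpha,y)$ colours the positions by $z=y\circ\alpha\in Y$, and so makes each slot tight or violated.

A **pattern** $\pi$ is an injection into $[N]$ defined on a union of slots, and $|\pi|$ is the number of these slots. There are at most $N^{3j}$ patterns with $|\pi|\le j$. We say that $y$ **satisfies** $\pi$ if $y\circ\pi$ makes all the slots of $\pi$ tight. Let $X_\pi$ be the set of permutations extending $\pi$. For a colouring $\rho$ of the positions of $\pi$, let $Y_{\pi,\rho}=\{y\in Y:y\circ\pi=\rho\}$. We identify $X_\pi$ with a smaller symmetric group, and $Y_{\pi,\rho}$ with the rearrangements of a shorter word.

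### 4.3. A signed measure with few violations

By (1), every $z\in Y$ violates a slot. We now construct a signed measure that looks locally like a probability distribution, and under which violations are rare.

For $\psi:Y\to\mathbb R$, the weight of an event is the sum of $\psi$ over it. We write $\psi(\rho)$ for the weight of the colourings extending $\rho$, and $mass(\psi)$ for the weight of $Y$.

**Definition 4** *$\psi$ is **admissible** if its mass is at most 1 and:*

*(i) every event that depends on at most $\Delta$ positions has nonnegative weight;*

*(ii) there is a family of **ordinary** slots, covering all but at most $\sqrt N$ positions, such that $\psi$ is invariant under reversing an ordinary slot and under exchanging two of them.*

**Lemma 2** *Let $\rho$ be a tight colouring of at most $2t$ slots. There is an admissible $\psi$ with $mass(\psi)=\psi(\rho)=1$ and the following property. Let $\psi_i$ be $\psi$ multiplied by the indicator that slot $i$ is violated. Then all $\psi_i$ and $\psi-\psi_i$ are admissible, and $\sum_i mass(\psi_i)\le5\Delta/\gamma$.*

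**proof:** Let $\Delta'=\Delta+2$, and call the slots outside $\rho$ free. For $z\in Y$ extending $\rho$, the histogram of the types of the free slots has prescribed label counts $n_\ell$ and prescribed colour counts. Let $\mathcal A$ be the affine space of all real vectors, indexed by types, that have these counts.

For a nonnegative integer point $\nu\in\mathcal A$, let $\psi_\nu$ be the uniform distribution on the extensions of $\rho$ with histogram $\nu$. Consider an event that fixes the types of at most $\Delta'$ free slots, of which $\kappa_\theta$ have type $\theta$ and $j_\ell$ have label $\ell$. Its probability is
$$\prod_\theta(\nu_\theta)_{\kappa_\theta}\Big/\prod_\ell(n_\ell)_{j_\ell},\tag{3}$$
which is a polynomial in $\nu$ of degree at most $\Delta'$.

*Fractional histograms.* Exchanging the colours of two positions in two different slots changes the histogram by a vector with entries in $[-2,2]$. These vectors, over all pairs of types, span the direction of $\mathcal A$. Indeed, if $F$ is orthogonal to all of them, then the change in $F$ caused by recolouring a position depends only on the old and new colours. So $F(\ell;a,b)=F(\ell;0,0)+G(a)+G(b)$ for some $G$, and $F$ is orthogonal to the direction of $\mathcal A$.

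Choose a basis among these vectors. It has at most $q^3$ elements. Some extension of $\rho$ has every type at least $2\Delta'q^3$ times on free slots, because this takes only $O(t^8)$ slots of each label and $O(t^9)$ positions of each colour. Adding each basis vector between 0 and $\Delta'$ times to its histogram gives a grid of nonnegative integer points of $\mathcal A$. Lagrange interpolation on this grid defines, for every real $\nu\in\mathcal A$, a signed measure $\psi_\nu$ of mass 1 on the extensions of $\rho$ for which (3) holds.

*Two points.* Let $[\theta]$ be the unit vector of type $\theta$, and let $\nu^1$ be $\nu^0$ minus the histogram of $\rho$. Define
$$\nu'=\nu^1+\sum_{b=1}^{k}2^{-b}\big([2^b;2^{b-1},2^{b-1}]-[2^b;2^b,0]\big)+\tfrac1\gamma\big([0;\gamma,0]-[0;0,0]\big),$$
$$\nu''=\nu'+\Delta'\big([0;\gamma,0]+[0;-\gamma,0]-[0;\gamma,-\gamma]-[0;0,0]\big).$$
The label counts are unchanged. With $e_c$ the unit vector of colour $c$, passing from $\nu^1$ to $\nu'$ changes the colour counts by
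$$\sum_{b=1}^k2^{-b}(2e_{2^{b-1}}-e_{2^b}-e_0)+\tfrac1\gamma(e_\gamma-e_0)=e_1-e_0,$$
and passing to $\nu''$ does not change them. Hence $\nu',\nu''\in\mathcal A$. Put
$$\psi=(1-2/\gamma)\,\psi_{\nu'}+(2/\gamma)\,\psi_{\nu''}.$$
The entries of violated types add up to $1/\gamma$ in $\nu'$ and to $2\Delta'+1/\gamma$ in $\nu''$. So $\sum_imass(\psi_i)=(4\Delta'+1)/\gamma\le5\Delta/\gamma$.

*Signs.* The tight entries of both points are at least $t^9/2$, and they differ by at most $\Delta'$. So the product of the tight factors of (3) is positive at both points, and at $\nu''$ it is at least half of its value at $\nu'$. At $\nu''$, (3) is always nonnegative. At $\nu'$, it can be negative only if $(0;\gamma,0)$ is the sole violated type in the event and occurs $j\ge2$ times. The corresponding factor has absolute value at most $(j-1)!/\gamma$ at $\nu'$, and is at least $j!$ at $\nu''$. So the second term of $\psi$ compensates for the first, and every event on at most $\Delta'$ positions has nonnegative weight.

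Finally, average $\psi$ over the group generated by reversals and exchanges of the free slots of label 0. This preserves the properties above, and these slots cover all but $O(t^{11})$ positions. For $\psi_i$ and $\psi-\psi_i$, remove slot $i$ from the ordinary slots and use $\Delta'=\Delta+2$. ⊙

### 4.4. Measuring rectangles

A **rectangle** is a set $A\times B\subseteq S_N\times Y$, which we identify with its indicator. For functions $g$ on $Y$ and $F$ on $S_N\times Y$, define
$$T_\psi g(\alpha)=\sum_z\psi(z)\,g(z\circ\alpha^{-1}),\qquad \mu_\psi(F)=E_\alpha\sum_z\psi(z)\,F(\alpha,\cdot)^{\le\Delta}(z\circ\alpha^{-1}).$$
Thus $\mu_\psi(F)$ is linear in $F$ and in $\psi$, and $\mu_\psi(A\times B)=\langle1_A,T_\psi1_B^{\le\Delta}\rangle$. We will show that $\mu_\psi$ is almost nonnegative on rectangles.

**Lemma 3** *If $\psi$ is admissible and $g$ has level $j\le\Delta$, then $T_\psi g$ has level $j$ and $\|T_\psi g\|\le mass(\psi)N^{-j/5}\|g\|$. The same holds after deleting at most $\Delta/4$ coloured slots, and (i) is needed only for events on $j$ positions.*

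**proof:** The case $j=0$ is immediate. If the mass is 0, all events on $j$ positions have weight 0, and $T_\psi g=0$. So we may assume $j\ge1$ and mass 1. Let $\varphi=|Y|\psi$ and $f=\varphi^{=j}$. For $|I|=j$, let $f(I,\sigma)$ be the value of $\Pi_If$ on the colouring $\sigma$ of $I$. By (i) and (2), $\|\Pi_If\|^2\le\|\Pi_I\varphi\|^2\le(6q)^j$. Using (2) again, $|f(I,\sigma)|\le(6q)^j$.

Call a position of $I$ lonely if it lies in an ordinary slot whose other position is not in $I$. Let $M_s$ be the maximum of $|f(I,\sigma)|$ over all $\sigma$ and all $I$ with at least $s$ lonely positions, with $M_{-1}=M_0$.

Take a lonely position of $I$ and move it, keeping its colour $c$, through all the positions outside the rest of $I$. The resulting values $f(\cdot,\cdot)$ add up to 0. Indeed, the number of occurrences of $c$ is fixed, so the indicators of these equiprobable events add up to a function of degree at most $j-1$, which is orthogonal to $f$.

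By (ii), all the positions in ordinary slots that avoid the rest of $I$ give the same value $f(I,\sigma)$, and there are at least $N/2$ of them. At most $\sqrt N$ positions are not ordinary, and moving there loses one lonely position. The at most $j$ remaining positions lose at most two. Hence, for $s\ge1$,
$$(N/2)M_s\le\sqrt N\,M_{s-1}+\Delta M_{s-2}.$$
By induction, $M_s\le(16\Delta/N)^{s/2}(6q)^j$.

A set $I$ with exactly $s$ lonely positions consists of these positions, of some non-ordinary positions, and of whole slots. There are at most $(j+1)N^sN^{(j-s)/2}$ such sets. Since $16\Delta\le\sqrt N$, Property 2(a) gives
$$\|f\|^2\le(j+1)^2(6q)^{2j}N^{j/2}\le(144q^2\sqrt N)^j.$$
By Property 2(b), $\|T_\psi g\|^2\le(288q^2\Delta/\sqrt N)^j\|g\|^2$. It remains to note that $288q^2\Delta\le t^6\le N^{1/10}$. ⊙

In particular, for admissible $\psi$,
$$|\mu_\psi(A\times B)|\le\|1_A\|\,\|1_B\|.\tag{4}$$

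**Lemma 4** *Let $\psi$ be admissible and $|\pi|\le\Delta/4$. Let $A$ be a 2-spread subset of $X_\pi$, let $B\subseteq Y_{\pi,\rho}$, and put $m=\frac{|A|}{N!}\cdot\frac{|B|}{|Y_{\pi,\rho}|}$. Then*
$$|\mu_\psi(A\times B)-\psi(\rho)m|\le\tfrac12\psi(\rho)m+2^{-\Delta}.$$

**proof:** Let $d_A,d_B$ be the densities of $A$ in $X_\pi$ and of $B$ in $Y_{\pi,\rho}$. If one of them is below $e^{-2\Delta}$, the claim follows from (4). Assume that neither is.

Let $J=\Delta-2|\pi|\ge\Delta/2$, and let $h$ be the indicator of $B$ as a function on $Y_{\pi,\rho}$. Extend $h^{\le J}$ by zero to a function $h'$ on $Y$. Then $h'$ has degree at most $\Delta$. Moreover, $1_B-h'$ has norm at most 1 and is orthogonal to all functions of degree at most $J$. Thus $1_B^{\le\Delta}-h'$ has norm at most 1 and involves only levels in $(J,\Delta]$. By Lemma 3, replacing $1_B^{\le\Delta}$ by $h'$ changes $\mu_\psi(A\times B)$ by at most $N^{-\Delta/10}\le2^{-\Delta}$.

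For $\alpha\in X_\pi$, only the colourings extending $\rho$ contribute to $T_\psi h'(\alpha)$. The restriction $\psi'$ of $\psi$ to them has mass $\psi(\rho)$, and satisfies (ii) as well as (i) for $J$ positions. With the inner products on the right taken in $X_\pi$,
$$\langle1_A,T_\psi h'\rangle=\frac{|X_\pi|}{N!}\sum_{j=0}^J\langle1_A^{=j},T_{\psi'}h^{=j}\rangle .$$
The term $j=0$ contributes $\psi(\rho)m$.

Pull $B$ back to the smaller symmetric group through its action on a fixed word. This preserves norms and levels, and by (2) it gives a $6q$-spread set. So Property 3 applies to both $A$ and $B$, with $L=2\Delta$. Together with Lemma 3, it bounds the absolute contribution of level $j$ by $\psi(\rho)m\,(24c_0^2q\Delta N^{-1/5})^j$. The ratio is $O(t^{-8})$, so the levels $j\ge1$ contribute at most $\psi(\rho)m/2$. ⊙

Spread sets are obtained in the usual way. Let $A\subseteq S_N$ have density at least $2^{-w}$. Choose $\pi$ to maximize $2^{-|\pi|}$ times the density of $A$ in $X_\pi$. Then $|\pi|\le w$, and $A\cap X_\pi$ has density at least $2^{-w}$ in $X_\pi$. It is also 2-spread there, because fixing $j$ more positions gives a disjoint union of sets $X_{\pi'}$ with $|\pi'|\le|\pi|+j$. We call this an **extraction**. If we maximize only over the patterns defined on a given slot, we again obtain a 2-spread set, with $|\pi|\le w+1$.

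**Lemma 5** *Let $\eta=2^{-t^2/3}$, let $\psi$ be admissible, and let $R$ be a rectangle.*

*(a) $\mu_\psi(R)\ge-\eta$.*

*(b) If every pair of $R$ violates slot $i$, and $\psi$ gives weight 0 to the violation of slot $i$, then $\mu_\psi(R)\le\eta$.*

**proof:** Let $R=A\times B$. For (a), choose $i$ arbitrarily. Repeatedly extract and remove from $A$ a spread piece whose pattern is defined on slot $i$, until the remainder has density below $2^{-t^2}$. No pattern occurs twice. For each piece, split $B$ according to $\rho=y\circ\pi$. This gives at most $(N^3q^2)^{t^2+1}\le N^{4t^2}$ rectangles to which Lemma 4 applies, and each has measure at least $-2^{-\Delta}$. In case (b), each nonempty one has $\psi(\rho)=0$, and so has measure at most $2^{-\Delta}$.

By (4), the remainder contributes at most $2^{-t^2/2}$ in absolute value. Finally, $N^{4t^2}2^{-t^3}+2^{-t^2/2}\le\eta$. ⊙

### 4.5. The lower bound

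**Proposition 2** *No circuit of size at most $2^t$, made of gcc gates of arity at most $\gamma/(20\Delta)$, accepts all $\alpha\in S_N$ and rejects all $y\in Y$.*

**proof:** Suppose there is one. We visit its gates in topological order while shrinking two sets, initially $X^*=S_N$ and $Y^*=Y$. We maintain the following invariant.

> If $g$ is an input, a constant or a visited gate, $\alpha\in X^*$ and $g(\alpha)=1$, then $\alpha$ extends a pattern $\pi$ with $|\pi|\le2t$ such that $g(y)=1$ for every $y\in Y^*$ satisfying $\pi$.

We call $\pi$ a witness. For an input bit, one slot is a witness. For the constant 1, the empty pattern is a witness. Shrinking the sets preserves the invariant.

Let $g$ be the next gate, and let $B_g=\{y\in Y^*:g(y)=0\}$. Call a pattern with $|\pi|\le2t$ good if the elements of $B_g$ that satisfy it have density at most $N^{-12t}$ in $Y$. Let $A_g$ be the set of $\alpha\in X^*$ with $g(\alpha)=1$ that extend no good pattern.

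*Claim: $A_g$ has density less than $2^{-2t}$.*

Assume the claim for now. Remove $A_g$ from $X^*$, and remove from $Y^*$ the elements of $B_g$ that satisfy a good pattern. Good patterns are then witnesses for $g$, and $Y^*$ has lost density at most $N^{-6t}$. After at most $2^t$ gates, $X^*$ is still nonempty, so the output gate has a witness. By (2), this witness is satisfied by a fraction at least $(6q)^{-4t}>2^tN^{-6t}$ of $Y$, hence by some $y\in Y^*$. The circuit accepts this $y$, a contradiction.

*Proof of the claim.* Suppose it is false, and extract from $A_g$ a spread piece $A\subseteq X_\pi$ with $|\pi|\le2t$. The pattern $\pi$ is not good. So for some tight $\rho$, the set $B=B_g\cap Y_{\pi,\rho}$ has density at least $N^{-12t}$ in $Y_{\pi,\rho}$. The quantity $m$ of Lemma 4 therefore satisfies
$$m\ge N^{-4t}\,2^{-2t}\,N^{-12t}\ge N^{-17t}.$$
Let $\psi$ be given by Lemma 2 for $\rho$.

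Let $p$ be the arity of $g$. We may assume that its upper bounds are at most $p$. For each $\alpha\in A$, choose a solution $\tau_\alpha$ of its gcc. For each $y\in B$, choose a set $U_y$ by Property 1, and let $Z_y$ be the set of variables whose domain at $y$ is contained in $U_y$. For each variable $x$ of the gate, define
$$P_x(\alpha,y)=[x\in Z_y\text{ and }\tau_\alpha(x)\notin U_y]$$
on $A\times B$, and $P_x=0$ elsewhere. Counting gives
$$\sum_xP_x=1_{A\times B}+Q,\tag{5}$$
where $Q$ vanishes outside $A\times B$, and on $A\times B$ equals
$$\big(|Z_y|-cap(U_y)-1\big)+\big(cap(U_y)-|\tau_\alpha^{-1}(U_y)|\big)+|\{x\notin Z_y:\tau_\alpha(x)\in U_y\}|.$$
We apply $\mu_\psi$ to both sides of (5).

*The right side.* Let $\#_a$ be the number of occurrences of $a$ in $\tau_\alpha$. According to which term attains the minimum in $cap(U_y)$, the middle part of $Q$ equals $\sum_{a\in U_y}(u_a-\#_a)$ or $\sum_{a\notin U_y}(\#_a-l_a)$. So each of the three parts is a sum of products of a nonnegative integer function of $\alpha$ with one of $y$. The gate has at most $2^t$ variables and $2^t$ values, so $Q$ is a sum of at most $4\cdot2^{2t}$ rectangles, with repetitions. Lemmas 4 and 5(a) give
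$$\mu_\psi(1_{A\times B}+Q)\ge m/2-N^{8t}\eta.\tag{6}$$

*The left side.* Fix $x$. Partition $A$ according to the value $a=\tau_\alpha(x)$ and to a chosen witness for the wire $(x,a)$ at $\alpha$. On each part, $P_x$ depends only on $y$. If $P_x=1$, the wire is 0 at $y$. Since $y\in Y^*$, some slot of the witness is then violated. For each part of $A$, split $B$ into the set where $P_x=0$ and the sets where $P_x=1$ with a given first violated slot of the witness.

This partitions $A\times B$ into at most $2^tN^{6t}(2t+1)\le N^{7t}$ rectangles. Let $P_{x,i}$ be the sum of those with $P_x=1$ and first violated slot $i$, so that $P_x=\sum_iP_{x,i}$.

Apply Lemma 5(b) with $\psi-\psi_i$ to the rectangles of $P_{x,i}$. Then apply Lemma 5(a) with $\psi_i$ to the other rectangles of the partition, and finally Lemma 4 with $\psi_i$. This gives
$$\mu_\psi(P_{x,i})\le\mu_{\psi_i}(P_{x,i})+N^{7t}\eta\le\mu_{\psi_i}(A\times B)+2N^{7t}\eta\le\tfrac32\,m\cdot mass(\psi_i)+3N^{7t}\eta.$$
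Summing over $i$ and $x$, and using Lemma 2 and $p\le\gamma/(20\Delta)$,
$$\mu_\psi\Big(\sum_xP_x\Big)\le\tfrac32\,m\,p\,\frac{5\Delta}\gamma+N^{8t}\eta\le\tfrac38m+N^{8t}\eta.\tag{7}$$

By (5), (6) and (7), $m\le16N^{8t}2^{-t^2/3}$. Since $\log N=O(\log t)$, this contradicts $m\ge N^{-17t}$. ⊙

**proof of Theorem 1:** Take $C_{t,k}$ with $t=\lfloor n^{1/62}\rfloor$ and $k=\lfloor\log_2\gamma\rfloor\le t$. It has $N(k+1)\le n$ variables and values. Since $2^k\ge\gamma/2\ge n/2$, we have $\max(2,\gamma/n)\le2^k/(20t^3)$. Suppose a decomposition of size at most $2^{n^{1/64}}$, with gccs of arity at most $\gamma/n$, checks it with probing. Lemma 1 gives a circuit of size $2^{O(n^{1/64})}\le2^t$, which contradicts Proposition 2. ⊙

## 5. Arc consistency for a costgcc

For clauses, checking a constraint and achieving arc consistency are polynomially equivalent [2]. For networks of gccs they are not. Proposition 1 checks a costgcc with costs in $\{0,1\}$ in polynomial size, but its filtering is out of reach. The reason is that, once a solution is known, filtering a gcc is only a reachability problem.

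**Theorem 2** *For every even $n\ge4$ there is a costgcc with $n$ variables, $3n/2$ values, bounds $[0,1]$ and costs in $\{0,1\}$, such that every decomposition achieving arc consistency has size at least $2^{n^{1/3-o(1)}}$.*

**proof:** Let $r=n/2$ and $H=r$. For $i\le r$, the variable $x_i$ has the values $b_1,\dots,b_r$ at cost 0 and a private value $o_i$ at cost 1. The variable $z_i$ has the value $e_i$ at cost 0 and the value $e_{i+1}$ at cost 1, with indices modulo $r$.

Given a bipartite graph $G$ on $r+r$ nodes, remove $b_j$ from $D(x_i)$ whenever $ij$ is not an edge. The assignment $z_1=e_2$ forces every $z_i$ to cost 1, which uses up the bound. Therefore $(z_1,e_2)$ is consistent with the constraint iff $G$ has a perfect matching.

The assignment $x_i=o_i$, $z_i=e_i$ is a solution for every $G$. Fix an extension $\tau$ of it to the decomposition, which has size $s$. Propagation never removes a value of $\tau$. So $\tau$ gives every gcc a feasible flow that depends neither on $G$ nor on the round of propagation.

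A value that is present and carries no flow is consistent with a gcc iff it lies in the same strongly connected component of the residual graph as its variable [14; 15, Proposition 3]. Each residual arc is either constant, or present exactly when one bit $[a\in D(x)]$ is 1. Reachability has AND/OR circuits of polynomial size. Using them in place of the gcc gates in the proof of Lemma 1, we compute the final bit of $(z_1,e_2)$ by an AND/OR circuit of size $s^{O(1)}$.

This circuit decides bipartite perfect matching, so it has size at least $2^{r^{1/3-o(1)}}$ [3, Theorem 1]. ⊙

Any better bound for matching carries over. Rao's recent bound $2^{\Omega(\sqrt r)}$, quoted in [10, Equation (2)], gives $2^{\Omega(\sqrt n)}$.

## 6. Discussion

### 6.1. Splitting the costs

One may hope to reduce large costs to small ones by using several costgccs, for instance one for each digit. This does not help.

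**Corollary 1** *Theorem 1 remains true if decompositions may contain costgccs, where a costgcc with $p$ variables and costs in an interval of length $c$ is counted as a gcc of arity $2p(pc+1)$.*

**proof:** Shift the costs into $[0,c]$ [15, Section 6.1]. The construction of Proposition 1 turns the consistency test into one gcc gate of that arity, whose wires are domain bits or constants. If the arity is at most $\gamma/n$, then $c\le2^{n^{1/64}}$, so the circuit of Lemma 1 still has size $2^{O(n^{1/64})}$. ⊙

### 6.2. Constraint on the sum of all different variables

Régin [15, Section 6.2] singles out the conjunction of alldiff with $\sum_i\alpha_ix_i\le H$. Our hard constraint has this form, with coefficients in $\{0,1\}$. Indeed, rename the value $(v,\ell)$ as the integer $N\ell+v$. Then $C_{t,k}$ says that all its variables are different and that
$$x_1+\dots+x_N\le NH+N(N+1)/2.$$
Taking $k=t$, we see that an alldiff with a plain sum over *some* of its variables can require size $2^{n^{\Omega(1)}}$ to be checked, even with probing.

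If the sum is over *all* the variables, polynomial size suffices with probing. Let $\theta_1<\dots<\theta_d$ be the values. When the alldiff is consistent, the sets of values used by its solutions are the bases of a transversal matroid. By the greedy algorithm, the least sum is $n\theta_1+\sum_{j<d}(\theta_{j+1}-\theta_j)c_j^*$, where $n-c_j^*$ is the maximum size of a matching into $\{\theta_1,\dots,\theta_j\}$.

Keep the alldiff, and bound this expression by $H$ with variables $c_j\in[0,n]$ in place of the $c_j^*$. For each $j$, make a copy of each $x_i$ that equals either $\bot$ or the value of $x_i$, the latter only if it is at most $\theta_j$. Add $n$ dummy variables, of which tables force $n-c_j$ to $\bot$ and the others to an unrestricted value. A gcc on the copies and dummies allows each $\theta_i$ at most once and $\bot$ at most $n$ times. Probing removes every value of $c_j$ below $c_j^*$, and the sum then detects inconsistency.

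### 6.3. Limitations

Our bounds concern decompositions and monotone circuits. They say nothing about the running time of general algorithms, and Régin's algorithm handles all our instances in polynomial time. Theorem 2 depends on the absence of probing, since probing the network of Proposition 1 removes every inconsistent value. In Theorem 1, a factor $O(n^3)$ separates the two bounds on the arity, and we have not tried to optimize the exponent $1/64$.

## 7. Conclusion

We have shown that the filtering of a costgcc cannot in general be recovered from a polynomial network of gccs, sums and tables. Under ordinary propagation, this is already so for costs in $\{0,1\}$. For detecting inconsistency, even with probing, the linear growth of the arity with the greatest cost is unavoidable in the range of Theorem 1. The costgcc therefore adds real filtering power to a solver that already has both of its parts.
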